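# An Entropy Barrier for Soft-Shrinkage on Convex Source Sets with Applications to Wavelet Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Justen and Ramlau combine soft-shrinkage with a linear isometry $A$ and obtain convergence rates in the $\ell^1$-distance of the transformed signals. We determine which rates can be reached when $A$ may be any bi-Lipschitz map from a real Hilbert space into $\ell^2$. Let the exact data belong to a bounded convex set $K$, and let $0<\theta<1$. We prove that if some such transformation and some reconstruction method give the worst-case rate $O(\delta^\theta)$, then the metric entropy of $K$ is $O(\varepsilon^{-2(1-\theta)})$. This condition is also sufficient. The rate is then attained by soft-shrinkage with the discrepancy principle, for a bijective nonlinear transformation that depends on $K$ and has distortion arbitrarily close to one. An example shows that linear transformations are not enough. Finally, among sets closed under deletion of wavelet coefficients, no bi-Lipschitz transformation enlarges the Besov source spaces of wavelet shrinkage.

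## 1 Introduction

Noise is usually small only in a weak norm, whereas the information one wants to extract depends continuously on the signal only in a stronger one. A standard remedy is to transform the data, shrink the coefficients and transform back. Its success depends on how well the transformation fits the expected signals. It is therefore natural to ask what the best transformation can achieve for a given class of signals.

Justen and Ramlau [1] analyze the method
$$R_\alpha=A^{-1}S_\alpha A,$$
where $S_\alpha$ is soft-shrinkage and $A$ is a linear isometry, such as an orthonormal wavelet transform. If the transformed exact data lie in $\ell^{1-u}$ with $0<u<1$, the discrepancy principle gives an $\ell^1$-error of order $\delta^\theta$ at noise level $\delta$, where $\theta=2u/(1+u)$. They show that this order is optimal for a fixed $A$ and the source sets defined by that $A$.

In this paper we fix the source set $K$ and let the transformation vary. We drop linearity and ask only that $A$ be a bi-Lipschitz map into $\ell^2$, so that it preserves noise levels up to a constant. For bounded convex $K$ and $0<\theta<1$, our main result (Theorem 5.1) states that the worst-case rate $O(\delta^\theta)$ is attainable if and only if
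$$H(\varepsilon,K)=O\big(\varepsilon^{-2(1-\theta)}\big), \tag{1}$$
where $H$ is the metric entropy. Necessity holds for every bi-Lipschitz transformation and every reconstruction method. Sufficiency holds with soft-shrinkage, the discrepancy principle and any prescribed distortion greater than one. Neither direction loses a logarithm. Convexity cannot be dropped from the necessity part, since the balls of $\ell^{1-u}$ admit the rate but are not compact.

We briefly review related work. Rates for $\ell^1$-regularization in a fixed basis were developed further in [2, 3]. Miller and Hohage [4] identified weak $\ell^t$ spaces as the maximal source spaces. The comparison of different orthonormal bases by means of embedded cubes goes back to Kashin [5] and Donoho [6]. Donoho proved that an orthonormal unconditional basis of a class is essentially its sparsest orthonormal basis. We extend this principle to bi-Lipschitz transformations in Section 6.

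Lower bounds in terms of entropy originate in Carl's inequality [7]. Its nonlinear versions restrict either the number of subspaces that a method may use [8] or the number of its parameters [9]. Neither restriction holds for shrinkage, which selects among infinitely many coordinates. We use convexity and a Gaussian argument instead. To our knowledge, the necessity of (1) has not been shown before.

On the constructive side, Cohen, DeVore, Petrova and Wojtaszczyk [9] obtain, separately for each $n$, a Lipschitz encoder and decoder with $26n$ parameters whose error is at most three times the $n$-th entropy number. Shrinkage needs one invertible map that serves all $n$. This is close to the prioritized dimension reduction of Elkin, Filtser and Neiman [10]. Mahabadi, Makarychev, Makarychev and Razenshteyn [11] treat that problem by repeated bi-Lipschitz extension, with a distortion that grows with the number of points. We follow their idea of repeated extension, but need bounded distortion and surjectivity. That maps of small distortion can be far from linear in high dimensions was shown by Matoušková [12].

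Section 2 sets up nonlinear soft-shrinkage and treats the discrepancy principle. Section 3 proves the lower bound, and Section 4 constructs the transformation. Section 5 combines the two and shows that linear maps do not suffice. Section 6 deals with wavelet shrinkage.

## 2 Nonlinear soft-shrinkage

Let $X$ be a separable, infinite-dimensional real Hilbert space. We write $|\cdot|$ for Hilbert space norms and $\|\cdot\|_t$ for the (quasi-)norm of $\ell^t$. The projection of $\ell^2$ onto the first $n$ coordinates is $P_n$. We denote by $H(\varepsilon,K)$ the logarithm of the least number of closed $\varepsilon$-balls with centers in $K$ that cover $K$.

For $D\ge1$, a map $A:X\to\ell^2$ is called a *$D$-isometry* if
$$|\varphi-\varphi'|\le |A\varphi-A\varphi'|\le D|\varphi-\varphi'|\qquad\text{for all }\varphi,\varphi'\in X. \tag{2}$$
It need not be linear or onto. As in [1], errors are measured after transformation. For $K\subset X$ and an arbitrary method $R:X\to X$, the worst-case error and the modulus of continuity are
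$$\Delta_A(\delta,K,R)=\sup\{\|AR\varphi^\delta-A\varphi\|_1 : \varphi\in K,\ \varphi^\delta\in X,\ |\varphi^\delta-\varphi|\le\delta\},$$
$$\Omega_A(\delta,K)=\sup\{\|A\varphi-A\varphi'\|_1 : \varphi,\varphi'\in K,\ |\varphi-\varphi'|\le\delta\}.$$
Both may be infinite. In the second supremum, $\varphi$ is admissible data for both $\varphi$ and $\varphi'$. Hence
$$\Omega_A(\delta,K)\le2\Delta_A(\delta,K,R). \tag{3}$$

We work with the target $\ell^2$, as in the wavelet part of [1], so that the error distance dominates the data norm. With a free choice of isometry into $L^2(\mathbb R)$ the question would be empty: mapping $X$ onto $L^2(0,1)$ gives the $L^1$-rate $O(\delta)$ for all data.

### 2.1 The discrepancy principle

Let $(S_\alpha\psi)_i=\operatorname{sign}(\psi_i)\max\{|\psi_i|-\alpha,0\}$ and $S_\infty=0$. For a bijective $D$-isometry $A$, put $R_\alpha=A^{-1}S_\alpha A$. Given $\tau\ge D$, choose
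$$\alpha(\delta,\varphi^\delta)=\sup\{\alpha>0 : |R_\alpha\varphi^\delta-\varphi^\delta|\le\tau\delta\}. \tag{4}$$
We call the resulting method $R^\delta$. The following estimate uses the usual cone argument for $\ell^1$-minimization.

**Proposition 2.1.** *Let $A$ be a bijective $D$-isometry, $\tau\ge D$, $s>1/2$ and $\theta=1-1/(2s)$. Suppose that $|(I-P_n)A\varphi|\le Cn^{-s}$ for all $\varphi\in K$ and $n\ge1$. Then $\Delta_A(\delta,K,R^\delta)=O(\delta^\theta)$ as $\delta\to0$.*

*Proof.* Let $\psi^0=A\varphi$, $\psi^\delta=A\varphi^\delta$ and $\psi=S_\alpha\psi^\delta$, with $\alpha$ from (4). The discrepancy is continuous in $\alpha\in[0,\infty]$ and vanishes at $0$. Thus the chosen $\alpha$ is positive, and its discrepancy is at most $\tau\delta$, with equality if $\alpha<\infty$. In particular, $e=\psi-\psi^0$ satisfies $|e|\le D(\tau+1)\delta$.

If $\alpha<\infty$, then $\psi$ minimizes $\frac12|\cdot-\psi^\delta|^2+\alpha\|\cdot\|_1$, and
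$$|\psi-\psi^\delta|\ge\tau\delta\ge|\psi^0-\psi^\delta|.$$
Therefore $\|\psi\|_1\le\|\psi^0\|_1$, which also holds if $\alpha=\infty$. It follows that
$$\|(I-P_n)\psi\|_1\le\|P_ne\|_1+\|(I-P_n)\psi^0\|_1.$$
Applying the Cauchy–Schwarz inequality to $P_ne$ and to dyadic blocks of $\psi^0$, we obtain
$$\|e\|_1\le2\|P_ne\|_1+2\|(I-P_n)\psi^0\|_1\le2D(\tau+1)\sqrt n\,\delta+C'n^{1/2-s}.$$
Take $n=\lceil\delta^{-1/s}\rceil$. $\square$

## 3 Order optimality

We show that a small modulus of continuity forces a convex set to have small entropy. The link between the two is the Gaussian width.

For a finite set $F$, let $g(F)=\mathbb E\max_{y\in F}\langle y,Z\rangle$, where $Z$ is a standard Gaussian vector in a finite-dimensional subspace containing $F$. For an infinite set, take the supremum over its finite subsets. The quantity $g$ is translation invariant. With $B(x,r)$ the closed ball, put
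$$w_K(r)=\sup_{x\in K}g\big(K\cap B(x,r)\big).$$

We use two standard facts. Sudakov's inequality [13, Theorem 3.18] states that a finite $\rho$-separated set satisfies
$$\log\#F\le C\,g(F)^2/\rho^2. \tag{5}$$
For Lipschitz functions $h,p$ on $\mathbb R^N$, the Gaussian covariance representation [14] reads
$$\operatorname{Cov}(h(Z),p(Z))=\int_0^1\mathbb E\big\langle\nabla h(Z),\nabla p\big(tZ+\sqrt{1-t^2}\,Z'\big)\big\rangle\,dt,$$
where $Z'$ is an independent copy of $Z$. It implies
$$\mathbb E[h(Z)p(Z)]\le\mathbb Eh(Z)\,\mathbb Ep(Z)+\operatorname{Lip}(h)\,\mathbb E|\nabla p(Z)|. \tag{6}$$

**Lemma 3.1.** *Let $K$ be bounded and convex, and let $0<\theta<1$. If $w_K(r)\le Cr^\theta$ for $0<r\le r_0$, then (1) holds.*

*Proof.* Apply (5) to a maximal $r/2$-separated subset of $K\cap B(x,r)$, where $x\in K$ and $r\le r_0$. This covers $K\cap B(x,r)$ by at most $\exp(C'r^{2\theta-2})$ balls of radius $r/2$ centered in $K$. Iterating over $r=2^{-j}r_0$ and summing a geometric series gives (1) for $K\cap B(x,r_0)$. Since $K$ is bounded and convex, this set contains a homothetic copy of $K$. $\square$

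The next lemma is the main step. We project a Gaussian vector onto a piece of $K$, as in the analysis of constrained least squares [15], and add bounded noise to its transformed coordinates. The noisy coordinates locate the projection accurately, yet depend only weakly on the Gaussian vector.

**Lemma 3.2.** *Let $A$ be a $D$-isometry, and let $K$ be a compact convex subset of a finite-dimensional subspace of $X$. For all $r>0$ and $\Lambda>1$,*
$$w_K(r)\le2w_K(r/\Lambda)+32\pi D\Lambda^2\,\Omega_A(r,K). \tag{7}$$

*Proof.* Fix a center in $K$, translate it to $0$, and identify the subspace with $\mathbb R^N$. Put
$$C=K\cap B(0,r),\qquad w_0=g(C),\qquad \omega=\Omega_A(r,K),\qquad\rho=r/\Lambda.$$
We may assume $w_0>0$ and $0<\omega<\infty$.

*Step 1: projection.* Let $\sigma=r^2/w_0$, and let $x(z)$ be the point of $C$ nearest to $\sigma z$. It maximizes $\langle x,z\rangle-|x|^2/(2\sigma)$ over $C$. Since $|x|\le r$ on $C$,
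$$w_0/2\le\mathbb E\langle x(Z),Z\rangle\le w_0. \tag{8}$$
Projections onto convex sets are firmly non-expansive, so
$$|x(z)-x(z')|^2\le\sigma\langle x(z)-x(z'),z-z'\rangle.$$
Thus $|\partial_jx|^2\le\sigma\,\partial_jx_j$ almost everywhere. Gaussian integration by parts gives
$$\mathbb E\sum_j|\partial_jx(Z)|^2\le\sigma\,\mathbb E\langle x(Z),Z\rangle\le r^2. \tag{9}$$

By compactness, choose $d$ such that $|(I-P_d)(Ax-A0)|\le\rho/4$ for all $x\in C$. The map
$$y(z)=P_d\big(Ax(z)-A0\big)\in\mathbb R^d$$
is Lipschitz. By the definition of $\omega$, together with (2) and (9),
$$\|y(z)\|_1\le\omega,\qquad \mathbb E\sum_{i=1}^d|\nabla y_i(Z)|^2\le D^2r^2. \tag{10}$$

*Step 2: bounded noise.* Let
$$k(\xi)=\cos^2(\pi\xi/2)\ \text{ for }|\xi|\le1,\qquad k(\xi)=0\ \text{ otherwise}. \tag{11}$$
This is a $C^1$ probability density with $\int k'=0$ and $\int_{-1}^1(k')^2/k=\pi^2$. Set $\alpha=\rho^2/(16\omega)$ and
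$$p_\nu(z)=\prod_{i=1}^d\frac1\alpha\,k\Big(\frac{\nu_i-y_i(z)}\alpha\Big),\qquad\nu\in\mathbb R^d.$$
For fixed $z$, this is a probability density in $\nu$. Under it, the variables $(k'/k)((\nu_i-y_i(z))/\alpha)$ are independent, with mean zero and variance $\pi^2$. At points where $y$ is differentiable, the gradient of $p_\nu$ vanishes whenever $p_\nu$ does. Hence, for almost every $z$,
$$\int|\nabla p_\nu(z)|\,d\nu\le\Big(\int_{\{p_\nu(z)>0\}}\frac{|\nabla p_\nu(z)|^2}{p_\nu(z)}\,d\nu\Big)^{1/2}=\frac\pi\alpha\Big(\sum_i|\nabla y_i(z)|^2\Big)^{1/2}. \tag{12}$$

*Step 3: localization.* Put $C_\nu=\{x(z):p_\nu(z)>0\}$. If $p_\nu(z)$ and $p_\nu(z')$ are both positive, then $\|y(z)-y(z')\|_\infty\le2\alpha$. By (10),
$$|y(z)-y(z')|^2\le2\alpha\cdot2\omega=\rho^2/4.$$
The choice of $d$ and (2) now give $|x(z)-x(z')|\le\rho$. Thus $C_\nu$ has diameter at most $\rho$.

Let $h_\nu(z)=\sup_{x\in C_\nu}\langle x,z\rangle$, with $h_\nu=0$ if $C_\nu$ is empty. This function is jointly measurable in $(\nu,z)$, being lower semicontinuous on the open set where $C_\nu\neq\emptyset$. It is $r$-Lipschitz in $z$, and $\mathbb Eh_\nu(Z)\le w_K(\rho)$. Moreover, $\langle x(z),z\rangle\le h_\nu(z)$ whenever $p_\nu(z)>0$. Using (8), (6), (12) and (10) in turn, we find
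$$\frac{w_0}2\le\int\mathbb E[h_\nu(Z)p_\nu(Z)]\,d\nu\le w_K(\rho)+r\,\mathbb E\int|\nabla p_\nu(Z)|\,d\nu\le w_K(\rho)+\frac{\pi Dr^2}\alpha.$$
The last term equals $16\pi D\Lambda^2\omega$. Taking the supremum over the center proves (7). $\square$

**Theorem 3.3.** *Let $K\subset X$ be convex, let $A$ be a $D$-isometry, and let $0<\theta\le1$. Suppose that $\Omega_A(r,K)\le Mr^\theta$ for $0<r\le r_0$. Then*
$$w_K(r)\le64\pi\,16^{1/\theta}DM\,r^\theta\qquad(0<r\le r_0). \tag{13}$$
*If $\theta<1$ and $K$ is bounded, then (1) holds. If $\theta=1$, then $K$ is finite-dimensional.*

*Proof.* By the definition of $w_K$, it suffices to prove (13) for the convex hull of a finite subset of $K$. So assume that $K$ is such a polytope, lying in $\mathbb R^N$. Iterating (7) $j$ times with $\Lambda=4^{1/\theta}$ gives
$$w_K(r)\le2^jw_K(\Lambda^{-j}r)+32\pi D\Lambda^2Mr^\theta\sum_{i=0}^{j-1}2^{-i}.$$
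The first term tends to zero because $w_K(\rho)\le\sqrt N\rho$ and $\Lambda\ge4$. This proves (13). For $\theta<1$, Lemma 3.1 gives (1).

If $K$ has dimension at least $n$, it contains a small $n$-dimensional ball. Then $w_K(r)\ge c\sqrt n\,r$ for small $r$, with an absolute constant $c>0$. For $\theta=1$, (13) therefore bounds $n$. $\square$

## 4 Construction of the transformation

We now construct transformations that match Theorem 3.3. The three geometric lemmas below are tools for this purpose, and we claim no priority for them. Proving extension results by duality follows Ball [16]. The passage from a vector field to a map by a Cayley transform follows Minty [17].

For a bi-Lipschitz bijection $\Psi$, write
$$\operatorname{cost}(\Psi)=\max\{\log\operatorname{Lip}(\Psi),\log\operatorname{Lip}(\Psi^{-1})\}.$$
Cost is subadditive under composition. An orthogonal direct sum of maps fixing $0$ has cost at most the supremum of their costs.

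### 4.1 Compressing one finite set

**Lemma 4.1.** *Let $n\ge1$ be an integer and $\varepsilon=6^{-14n}$. Let $E$ be a finite set that affinely spans $\mathbb R^N$. Suppose that $v:E\to\mathbb R^N$ satisfies, for all $x,y\in E$,*
$$|\langle v(x)-v(y),x-y\rangle|\le\varepsilon|x-y|^2,\qquad \big||v(x)-v(y)|^2-|x-y|^2\big|\le\varepsilon|x-y|^2. \tag{14}$$
*Then $v$ has a continuous extension to $\mathbb R^N$ such that*
$$|\langle v(x)-v(y),x-y\rangle|\le\frac3{\sqrt n}|x-y|^2\qquad\text{for all }x,y\in\mathbb R^N. \tag{15}$$

*Proof. Step 1: duality.* We first extend $v$ to a finite set $E'\supset E$. Let $\mathcal N$ be the space of maps $E'\to\mathbb R^N$ that vanish on $E$, and let $\iota(x)=x$. For real weights $\omega_{xy}$ on the pairs of $E'$, put
$$W(f,g)=\sum_{\{x,y\}}\omega_{xy}\langle f(x)-f(y),g(x)-g(y)\rangle.$$
The inequalities (15) are linear in the unknown values. By linear programming duality, they are solvable on $E'$ if
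$$|W(\iota,\tilde v)|\le\frac3{\sqrt n}\sum_{\{x,y\}}|\omega_{xy}|\,|x-y|^2$$
for all weights such that $W(\iota,\cdot)$ vanishes on $\mathcal N$. Here $\tilde v$ is any extension of $v$; the left side does not depend on its choice.

Fix such weights. Define the form $L$ in the same way as $W$, with weights $\lambda_{xy}>|\omega_{xy}|$, and rescale both forms so that $L(\iota,\iota)=1$. Since $\lambda_{xy}$ can be arbitrarily close to $|\omega_{xy}|$, it suffices to show $|W(\iota,\tilde v)|\le3/\sqrt n$.

*Step 2: elimination of the new points.* For $-1<z<1$, the form $L+zW$ has positive weights. For $f:E\to\mathbb R^N$, let $Q_z(f,f)$ be its minimum over all extensions of $f$ to $E'$. The star–mesh identity
$$\min_t\sum_ic_i|t-f_i|^2=\frac{\sum_{i<j}c_ic_j|f_i-f_j|^2}{\sum_ic_i}$$
eliminates one point at a time. It shows that $Q_z$ is a form of the same kind on $E$, with nonnegative weights. Since $Q_z(\iota,\iota)\le2$, condition (14) gives
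$$|Q_z(\iota,v)|\le2\varepsilon,\qquad|Q_z(v,v)-Q_z(\iota,\iota)|\le2\varepsilon. \tag{16}$$

Let $\iota_0$ and $v_0$ be the extensions of $\iota|_E$ and $v$ that are $L$-orthogonal to $\mathcal N$. Then $L(\iota_0,\iota_0)\le1$ and $L(v_0,v_0)\le2$. Equip $\mathcal N$ with the inner product $(f,g)=L(f,g)$. Define a self-adjoint contraction $B$ on $\mathcal N$ and elements $p,q\in\mathcal N$ by
$$(Bf,g)=W(f,g),\qquad(p,g)=W(\iota_0,g),\qquad(q,g)=W(v_0,g)\qquad(f,g\in\mathcal N).$$
We have $(p,p)\le1$ and $(q,q)\le2$. Completing the square and polarizing yields
$$Q_z(\iota,v)=L(\iota_0,v_0)+zW(\iota_0,v_0)-z^2\big((I+zB)^{-1}p,q\big), \tag{17}$$
with analogous formulas for $Q_z(\iota,\iota)$ and $Q_z(v,v)$.

*Step 3: Taylor coefficients.* By (17), each of the two functions in (16) is a power series $\sum a_jz^j$ with $|a_j|\le3$. Put $J=14n$. Its Taylor polynomial of degree $J$ is bounded by $3\cdot6^{-J}$ on $[-1/6,1/6]$.

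By Bernstein's inequality [18, Chapter 4], a polynomial of degree $J$ bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^J\le3^J$ on the complex unit disc. After rescaling, Cauchy's estimate gives $|a_j|\le3\cdot6^j2^{-J}$ for $j\le J$. For $j\le2n+2$, this is at most $4^{-n}$. Therefore, for $0\le j\le2n$,
$$|W(\iota_0,v_0)|,\quad|(B^jp,q)|,\quad|(B^jq,q)-(B^jp,p)|\ \le\ 4^{-n}. \tag{18}$$

*Step 4: the dual estimate.* Put $u=\iota-\iota_0\in\mathcal N$. Then $(u,u)\le1$, and the assumption on the weights says that $Bu=-p$. Write
$$\phi(t)=(1-t^2)^n=1-t\chi(t).$$
For each of the polynomials $\phi$ and $\chi$, the absolute values of the coefficients sum to at most $2^n$. On $[-1,1]$ we have $0\le\phi\le1$ and $t^2\phi(t)\le1/n$. Thus (18) gives
$$|(u,q-\phi(B)q)|=|(p,\chi(B)q)|\le2^{-n}$$
and
$$|(u,\phi(B)q)|^2\le(\phi(B)q,q)\le(B^2\phi(B)u,u)+2^{-n}\le2/n.$$
Consequently,
$$|W(\iota,v_0)|=|W(\iota_0,v_0)+(u,q)|\le4^{-n}+2^{-n}+\sqrt{2/n}\le3/\sqrt n.$$

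*Step 5: passage to $\mathbb R^N$.* Since $E$ affinely spans $\mathbb R^N$, the constraints (15) with $y\in E$ confine $v(x)$ to a compact set, locally uniformly in $x$. Tychonoff's theorem and the finite case give a locally bounded extension satisfying (15).

Suppose that $x_j\to x$ and $v(x_j)\to w$. Then (15) implies $|\langle w-v(x),x-y\rangle|\le6n^{-1/2}|x-y|^2$ for all $y$. This forces $w=v(x)$, so $v$ is continuous. $\square$

We use the Johnson–Lindenstrauss lemma in the following form [19, 20]. Let $F\subset\mathbb R^N$ be finite and $0<\eta<1$. If $C_0\eta^{-2}\log(2\#F)\le k\le N$, with $C_0$ absolute, there is an orthogonal projection $\Pi$ of rank $k$ such that $(N/k)|\Pi d|^2$ lies between $(1-\eta)|d|^2$ and $(1+\eta)|d|^2$ for all $d\in F-F$.

**Lemma 4.2.** *There are absolute constants $\ell_*\ge2$ and $C_1$ with the following property. Let $F$ be a subset of a real Hilbert space with $\#F\le2^m$, where $m\ge1$, and let $\ell\ge\ell_*$. Then there is a bijection $\Psi$ of that space with*
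$$\Psi(0)=0,\qquad\operatorname{cost}(\Psi)\le C_1/\sqrt\ell,\qquad\dim\operatorname{span}\Psi(F)\le2^\ell m.$$

*Proof.* Add $0$ to $F$. We work in $\operatorname{span}F=\mathbb R^N$ and use the identity on its orthogonal complement. Let $n=\lfloor\ell/80\rfloor$ and $\varepsilon=6^{-14n}$. Let $k$ be the least integer with $k\ge C_0(\varepsilon/4)^{-2}\log(2\#F)$. Since $6^{28}<2^{73}$, a sufficiently large $\ell_*$ ensures $n\ge36$ and $2k\le2^\ell m$. If $N\le2k$, take $\Psi=I$.

Otherwise, choose $\Pi$ as above with $\eta=\varepsilon/4$. Define $t_0\in(0,\pi/4)$ by $\sin^2t_0=k/N$, and put
$$a=(I-\Pi)/\cos t_0,\qquad b=\Pi/\sin t_0.$$
For $d\in F-F$, both $|ad|^2$ and $|bd|^2$ differ from $|d|^2$ by at most $\varepsilon|d|^2/4$. Consider the linear maps
$$x_t=\cos t\,a+\sin t\,b,\qquad v_t=-\sin t\,a+\cos t\,b.$$
They satisfy
$$\langle v_td,x_td\rangle=\sin t\cos t\,(|bd|^2-|ad|^2),\qquad|v_td|^2-|x_td|^2=\cos2t\,(|bd|^2-|ad|^2).$$

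Choose $t$ and $h$ with $t-h=t_0$ and $t+h=\pi/2$. Then $x_t$ is invertible, so $E=x_tF$ affinely spans $\mathbb R^N$. The field $v(x_tf)=v_tf$, $f\in F$, satisfies (14). Extend it by Lemma 4.1, and put $\kappa=3/\sqrt n\le1/2$.

Define $\Phi_\pm(x)=x\cos h\pm v(x)\sin h$. Since $h<\pi/4$, (15) gives
$$|\Phi_\pm(x)-\Phi_\pm(y)|\ge\tfrac12\cos h\,|x-y|.$$
Both maps are therefore injective with closed range, and they are onto by invariance of domain. The two squared distances $|\Phi_\pm(x)-\Phi_\pm(y)|^2$ differ by at most $4\kappa\sin h\cos h\,|x-y|^2$. This is at most $16\kappa$ times the smaller of them. Hence $\Psi=\Phi_+\circ\Phi_-^{-1}$ has cost at most $8\kappa$.

For $f\in F$, we have $\Phi_-(x_tf)=f$ and $\Phi_+(x_tf)=bf$. Thus $\Psi(f)=bf$ lies in the range of $\Pi$, and $\Psi(0)=0$. $\square$

### 4.2 Compressing all scales

Using Lemma 4.2 with a fixed $\ell$ once for each scale would accumulate unbounded cost. We avoid this by working on orthogonal blocks simultaneously.

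**Lemma 4.3.** *Let $F_0\subset\dots\subset F_J$ be subsets of a real Hilbert space with $\#F_j\le2^{2^j}$, and let $\ell_0\ge5\ell_*+5$ be an integer. There is a bijection $\Psi$ of the space with $\Psi(0)=0$ and*
$$\operatorname{cost}(\Psi)\le C_2/\sqrt{\ell_0},\qquad\dim\operatorname{span}\Psi(F_j)\le2^{j+\ell_0}\quad(0\le j\le J),$$
*where $C_2$ is absolute.*

*Proof.* Put $F_j=F_J$ for $j>J$. Say that the chain has *excess* $\ell$ if $\dim\operatorname{span}F_j\le2^{j+\ell}$ for all $j$. It has some finite integer excess $\ell$. Suppose that $\ell>\ell_0$, and let $h=\lfloor\ell/5\rfloor$.

Put $U_i=\operatorname{span}F_{ih}$ for $i\ge0$, and $U_i=\{0\}$ for $i<0$. In each block $U_i\ominus U_{i-1}$, apply Lemma 4.2 with parameter $h$ to the projection of $F_{(i+1)h}$. The image spans at most $2^{(i+2)h}$ dimensions. The direct sum of these maps, completed by the identity, has cost at most $C_1/\sqrt h$.

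Given $j$, let $i=\lceil j/h\rceil$, so that $ih\le j+h-1$. The image of $F_j$ lies in $U_i$, and its components in blocks $i-1$ and $i$ have been compressed. Its span therefore has dimension at most
$$2^{(i-2)h+\ell}+2\cdot2^{(i+2)h}\le2^{j+\ell-h-1}+2^{j+3h}\le2^{j+\ell-h}.$$
The new chain has excess $\ell-h\le9\ell/10$. Repeat until the excess is at most $\ell_0$. The costs are bounded by a geometric series with sum at most $C_2/\sqrt{\ell_0}$. $\square$

For compact $K$, let $e_n(K)$ be the least radius for which $2^n$ closed balls centered in $K$ cover $K$.

**Theorem 4.4.** *For every $D>1$ there is an integer $C_D$ with the following property. For every nonempty compact $K\subset X$, there is a bijective $D$-isometry $A:X\to\ell^2$ such that*
$$\sup_{\varphi\in K}|(I-P_{C_Dn})A\varphi|\le D\,e_n(K)\qquad\text{for all }n\ge1. \tag{19}$$
*For integers $m\ge1$ and $n\ge2^{m-1}$, the corresponding supremum over $mK$ is at most $Dm\,e_n(K)$.*

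*Proof.* Let $G_i\subset K$ be a set of at most $2^{2^i}$ centers realizing $e_{2^i}(K)$. Let $(\xi_i)_{i\ge0}$ be dense in $X$. Put $F_0=F_1=\{0\}$ and
$$F_{j+2}=\{0,\xi_0,\dots,\xi_j\}\cup\bigcup_{i=0}^j\bigcup_{m=1}^{j+1}mG_i.$$
These sets are nested, their union is dense, and $\#F_j\le2^{2^j}$. Fix a large integer $\ell_0$, and let $j_k=2^k\ell_0$ for $k\ge0$ and $j_{-1}=-1$.

*Step 1: finite-dimensional blocks.* Start with $T_{-1}=I$ and $V_{-1}=\{0\}$. At step $k$, apply Lemma 4.2 in $V_{k-1}^\perp$, with parameter $j_k$, to the projection of $T_{k-1}F_{j_k}$. Call the resulting map $\Psi_k$ and the span of the image $X_k$. Put
$$T_k=(I_{V_{k-1}}\oplus\Psi_k)\circ T_{k-1},\qquad V_k=V_{k-1}\oplus X_k.$$
Then $\dim X_k\le2^{j_{k+1}}$ and $T_kF_{j_k}\subset V_k$. All later steps fix $V_k$ pointwise.

The costs sum to at most $4C_1/\sqrt{\ell_0}$. At each point of the dense set $\bigcup F_j$, the sequence $T_k$ is eventually constant. Thus $T_k$ converges pointwise to a bi-Lipschitz map $T$ from $X$ into $V=\overline{\bigcup V_k}$. Its range is closed. The range also contains every $y\in V_k$, because $T(T_k^{-1}y)=y$. Hence $T$ maps onto $V=\bigoplus_kX_k$.

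*Step 2: compression within the blocks.* In $X_k$, apply Lemma 4.3 to the projections of $TF_j$ for $j\le j_{k+1}$. Let $T'$ be $T$ followed by the direct sum of these maps. For sufficiently large $\ell_0=\ell_0(D)$, its cost is at most $\frac12\log D$.

Fix $j$. The components of $T'F_j$ in blocks with $j_{k-1}\ge j$ vanish. The blocks with $j_{k+1}\le j$ have total dimension at most $2^{j+1}$. At most two blocks remain, and each contributes at most $2^{j+\ell_0}$ dimensions. Therefore
$$\dim\operatorname{span}T'F_j\le2^{j+\ell_0+2}.$$

The space $V$ is infinite-dimensional, being bi-Lipschitz equivalent to $X$. Identify it with $\ell^2$ by an orthonormal basis adapted to these nested spans, and put $A=\sqrt D\,T'$. Given $n\ge2^{m-1}$, choose $j$ with $n\le2^j<2n$. Every point of $mK$ lies within $m\,e_n(K)$ of $F_{j+2}$. The set $AF_{j+2}$ is supported in the first $2^{\ell_0+5}n$ coordinates. This proves both claims with $C_D=2^{\ell_0+5}$. $\square$

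## 5 Shrinkage + Entropy

We can now characterize the attainable rates.

**Theorem 5.1.** *Let $K\subset X$ be nonempty, bounded and convex, and let $0<\theta<1$. The following are equivalent.*

*(a) For some $D\ge1$, there are a $D$-isometry $A:X\to\ell^2$ and methods $\widetilde R^\delta:X\to X$ with $\Delta_A(\delta,K,\widetilde R^\delta)=O(\delta^\theta)$ as $\delta\to0$.*

*(b) $H(\varepsilon,K)=O(\varepsilon^{-2(1-\theta)})$ as $\varepsilon\to0$.*

*(c) For every $D>1$, there is a bijective $D$-isometry $A:X\to\ell^2$ such that soft-shrinkage with the discrepancy principle (4), for any fixed $\tau\ge D$, satisfies $\Delta_A(\delta,K,R^\delta)=O(\delta^\theta)$.*

*The implication from (b) to (c) does not require convexity.*

*Proof.* By (3) and Theorem 3.3, (a) implies (b). If (b) holds, then $\overline K$ is compact and $e_n(\overline K)=O(n^{-s})$, where $s=1/(2-2\theta)$. Theorem 4.4 and Proposition 2.1 give (c). Clearly (c) implies (a). $\square$

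There is also a version for the source condition itself, in which no uniform bound is assumed.

**Corollary 5.2.** *Let $Y$ be a Banach space continuously embedded in $X$, with unit ball $B_Y$, and let $0<t<1$. If some $D$-isometry maps $Y$ into $\ell^t$, then the entropy of $B_Y$ in $X$ satisfies*
$$H(\varepsilon,B_Y)=O\big(\varepsilon^{-2t/(2-t)}\big). \tag{20}$$
*Conversely, if (20) holds, then for every $D>1$ one bijective $D$-isometry maps $Y$ into $\ell^{t'}$ for all $t'>t$.*

*Proof.* The sets $\{\varphi\in Y:\|A\varphi\|_t\le k\}$ are closed in $Y$ by Fatou's lemma. By Baire's theorem, one of them contains a ball $K$ of $Y$. With $\theta=2(1-t)/(2-t)$, Hölder's inequality gives
$$\|\psi\|_1\le|\psi|^\theta\|\psi\|_t^{1-\theta}.$$
Thus $\Omega_A(r,K)=O(r^\theta)$, and Theorem 3.3 yields (20).

Conversely, apply Theorem 4.4 to the closure of $B_Y$ in $X$. For each $\varphi\in Y$, it gives $|(I-P_n)A\varphi|=O(n^{1/2-1/t})$. Hölder's inequality on dyadic blocks shows that $A\varphi\in\ell^{t'}$ for all $t'>t$. $\square$

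**Remark 5.3.** The unit ball of $H^\sigma((0,1)^d)$ has $L^2$-entropy of exact order $\varepsilon^{-d/\sigma}$ [21]. For $\sigma>d/2$, the best exponent over all $D$-isometries and all methods is therefore $\theta=1-d/(2\sigma)$. It corresponds to $t=2d/(d+2\sigma)$, the threshold found for the Fourier transform on $\mathbb R^d$ in [1, Theorem 5.2].

The restriction $t<1$ in Corollary 5.2 is necessary, as $Y=\ell^1\subset\ell^2$ shows.

### 5.1 Discussion of linear transformations

Although the distortion in Theorem 5.1(c) can be arbitrarily close to one, linear maps of any distortion may fail.

**Proposition 5.4.** *For every $0<\theta<1$, there is a bounded, symmetric convex set $K\subset X$ satisfying (1) such that every linear $D$-isometry $A$, for any $D$, has the following properties.*

*(a) If $\theta<1/2$, then $\Delta_A(\delta,K,R)=\infty$ for all $\delta>0$ and all $R$.*

*(b) If $\theta\ge1/2$, then no family of methods attains $O(\delta^{\theta'})$ with $\theta'>(2\theta-1)/\theta$. In particular, none attains $O(\delta^\theta)$.*

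*Proof.* Put $s=1/(2-2\theta)$. Choose mutually orthogonal subspaces $\mathbb R^{N_k}$ of $X$, with $N_k=2^k$ for $k\ge1$. By Carathéodory's theorem, there is a probability measure on a set $Z_k\subset\{-1,1\}^{N_k}$ of at most $N_k^4+1$ points with the same second and fourth moments as independent signs. For a vector $z$ with this law,
$$\mathbb E\langle z,v\rangle^2=|v|^2,\qquad\mathbb E\langle z,v\rangle^4\le3|v|^4.$$
Hölder's inequality gives $\mathbb E|\langle z,v\rangle|\ge|v|/\sqrt3$.

Let $K$ be the convex hull of the sets $\pm2^{-ks}k^{-1/2}Z_k$. The points of the $k$-th set have norm $r_k=2^{k(1/2-s)}k^{-1/2}$. To estimate $w_K$, split off the first $k$ subspaces. For the others, use the Gaussian maximal inequality $g(F)\le\sqrt{2\log\#F}\,\max_{y\in F}|y|$. This gives
$$w_K(r)\le2^{(k+1)/2}r+C\sum_{i>k}r_i\sqrt i\le C'\big(2^{k/2}r+2^{k(1/2-s)}\big).$$
Choosing $2^{-ks}$ comparable to $r$ yields $w_K(r)=O(r^\theta)$. Hence (1) holds by Lemma 3.1.

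Let $v_i$ be the rows of the restriction of $A$ to $\mathbb R^{N_k}$. Then $|v_i|\le D$ and $\sum_i|v_i|^2\ge N_k$, so $\mathbb E\|Az\|_1\ge N_k/(\sqrt3D)$. Since $0\in K$,
$$\Omega_A(r_k,K)\ge\frac{2^{k(1-s)}}{\sqrt{3k}\,D}.$$
If $\theta<1/2$, the right side tends to infinity while $r_k\to0$. Monotonicity of $\Omega_A$ and (3) give (a). Otherwise, the rate $O(\delta^{\theta'})$ requires $\theta'\le(s-1)/(s-1/2)=(2\theta-1)/\theta$, which is (b). $\square$

## 6 Application to wavelet denoising

For sufficiently regular orthonormal wavelets on the unit square, the source spaces of [1, Section 6] are the Besov spaces $B^{(2-t)/t}_{tt}$, $0<t\le1$. They consist of the functions whose wavelet coefficients lie in $\ell^t$. Theorem 5.1 does not decide whether they can be enlarged. Their balls are not convex for $t<1$, and $t=1$ corresponds to convergence without a rate.

We follow Donoho's strategy [6] of comparing the error of shrinkage with a statistical lower bound. The change is that we add the bounded noise (11) after the transformation. This removes the need for linearity and avoids logarithmic factors.

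**Lemma 6.1.** *Let $A$ be a $D$-isometry, let $\varphi\in X$, and let $f_1,\dots,f_m$ be orthonormal. For real numbers $c_1,\dots,c_m$ and $b$ uniformly distributed on $\{0,1\}^m$, put $y_b=A(\varphi+\sum_nb_nc_nf_n)$. Then, for $0<t<2$,*
$$\mathbb E\|y_b\|_t^t\ge\frac t{72}(4D)^{t-2}\sum_n|c_n|^t. \tag{21}$$

*Proof.* Fix $\alpha>0$. Observe $Y=y_b+\alpha\xi/2$, where the coordinates of $\xi$ are independent with density (11) and independent of $b$. Since $|\xi_i|\le1$,
$$|(S_{\alpha/2}Y)_i-y_{b,i}|\le\min\{|y_{b,i}|,\alpha\}.$$
Choose $\hat b$ such that $y_{\hat b}$ is nearest to $S_{\alpha/2}Y$, breaking ties by a fixed order. The triangle inequality and (2) give
$$\sum_nc_n^2\,\mathbb P(\hat b_n\ne b_n)\le\mathbb E|y_{\hat b}-y_b|^2\le4\,\mathbb E\sum_i\min\{|y_{b,i}|,\alpha\}^2. \tag{22}$$

We bound the left side by Assouad's method [22, Chapter 2]. The Hellinger affinity $\int\sqrt{dP\,dP'}$ is multiplicative over countable products. By Le Cam's inequality, the two error probabilities of any test between $P$ and $P'$ sum to at least half the squared affinity.

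Since $\int|(\sqrt k)'|^2=\pi^2/4$, the affinity between $k$ and its translate by $a$ is at least $1-\pi^2a^2/8$. Suppose that $b$ and $b'$ differ only in position $n$, where $|c_n|\le\alpha/(4D)$. Then $|y_b-y_{b'}|\le\alpha/4$. The corresponding laws of $Y$ thus have affinity at least $1-\pi^2/32>2/3$. Averaging over the other positions gives $\mathbb P(\hat b_n\ne b_n)\ge1/9$.

Inserting this in (22), we obtain
$$\mathbb E\sum_i\min\{|y_{b,i}|,\alpha\}^2\ge\frac1{36}\sum_{|c_n|\le\alpha/(4D)}c_n^2.$$
Multiply by $\alpha^{t-3}$ and integrate over $\alpha>0$. The identity
$$\int_0^\infty\alpha^{t-3}\min\{|y|,\alpha\}^2\,d\alpha=\frac{2|y|^t}{t(2-t)}$$
then gives (21). $\square$

**Theorem 6.2.** *Let $(f_n)$ be an orthonormal basis of $X$, and let $0<t<2$. Let $K\subset X$ be closed under setting arbitrary subsets of the coefficients in this basis to zero. If some $D$-isometry maps $K$ into $\ell^t$, then $(\langle\varphi,f_n\rangle)_n\in\ell^t$ for every $\varphi\in K$.*

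*Proof.* Let $\sum_nc_nf_n\in K$. The function
$$b\longmapsto\Big\|A\Big(\sum_nb_nc_nf_n\Big)\Big\|_t$$
is finite and lower semicontinuous on the compact space $\{0,1\}^{\mathbb N}$. By Baire's theorem, it is bounded on a cylinder that fixes the first $m$ coordinates. Apply Lemma 6.1 to the indices $m<n\le m'$, with the fixed initial sum as the offset. This bounds $\sum_{m<n\le m'}|c_n|^t$ independently of $m'$. $\square$

Thus, among sets closed under deletion of wavelet coefficients, $B^{(2-t)/t}_{tt}$ is the largest that any $D$-isometry maps into $\ell^t$.

In [1], the space $B^1_{11}$ is motivated by its closeness to $BV$. Theorem 6.2 shows that no $D$-isometry closes this gap. Assign the value $4^{-j}/j$ to each of the roughly $4^j$ wavelet coefficients of level $j\ge1$. Every subseries belongs to $H^1\subset BV$, but the coefficient sequence is not in $\ell^1$. Hence every $D$-isometry of $L^2((0,1)^2)$ sends some function in $H^1$ outside $\ell^1$.

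## 7 Conclusions

For bounded convex source sets and bi-Lipschitz transformations into $\ell^2$, metric entropy decides exactly which rates $O(\delta^\theta)$, $0<\theta<1$, can be attained. Whenever such a rate is possible, soft-shrinkage with the discrepancy principle attains it for a suitable transformation. That transformation may have to be nonlinear, but its distortion can be arbitrarily close to one. For classes closed under deletion of wavelet coefficients, the wavelet transform already gives the weakest source condition.

As in [1], the error distance depends on the transformation. Our transformation also depends on the source set, and its construction is an existence proof that gives no fast algorithm. It remains open to characterize the nonconvex source sets that admit a given rate. For them, the entropy condition is sufficient but not necessary.
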